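# A Short Proof of the Universal Approximation Theorem for Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixture of experts (MoE) mean functions can approximate every continuous function uniformly on a compact domain. Existing proofs either show that a class of these functions is an algebra, or cover the domain by small balls and estimate near and distant experts separately. We give a proof that needs neither step. One additional expert, with mean zero and a dominant gate, makes the softmax denominator nearly constant. The numerator is then an arbitrary polynomial in the exponentials of the inputs, and the classical Weierstrass Theorem applies. We also give a short argument that cites no approximation theorem.

## 1 Introduction

A mixture of experts (MoE) model [6] predicts a response by averaging simple regression functions, called experts, with input-dependent weights, called gates. Let the input $\boldsymbol{x}$ range over a nonempty compact set $\mathbb{X}\subset\mathbb{R}^p$. With $g$ linear experts and softmax gates, the mean function of the model is

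$$\mu(\boldsymbol{x})=\sum_{i=1}^{g}\pi_i(\boldsymbol{x})\left(\gamma_i+\boldsymbol{x}^T\boldsymbol{\delta}_i\right),\qquad \pi_i(\boldsymbol{x})=\frac{\exp(\alpha_i+\boldsymbol{x}^T\boldsymbol{\beta}_i)}{\sum_{j=1}^{g}\exp(\alpha_j+\boldsymbol{x}^T\boldsymbol{\beta}_j)},\tag{1}$$

where the parameters $\alpha_i,\gamma_i\in\mathbb{R}$ and $\boldsymbol{\beta}_i,\boldsymbol{\delta}_i\in\mathbb{R}^p$ are unrestricted. Write $\mathbb{M}$ for the class of all functions (1), over all $g\in\mathbb{N}$, and $\mathbb{C}(\mathbb{X})$ for the continuous real functions on $\mathbb{X}$, with the uniform norm $\|\cdot\|_\infty$.

In [15], approximation rates were obtained for Sobolev targets on a cube. In [9], Nguyen, Lloyd-Jones, and McLachlan proved that $\mathbb{M}$ is dense in $\mathbb{C}(\mathbb{X})$ for every compact $\mathbb{X}$. They verify the hypotheses of the Stone-Weierstrass Theorem in five lemmas, and most of their work goes into rewriting sums and products of mixtures as larger mixtures.

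The simplest earlier argument that we know is that of Shi and Liao [13]. It is written for Hölder targets on cubes and manifolds, but extends to the present setting. It places an expert at each point of a fine net, uses the fact that Gaussian gates with a common covariance are softmax gates (see also [10, Lemma 1]), and bounds the contributions of near and distant experts separately. A grid construction for sparse gates is given in [5].

This article proves the theorem of [9] by removing the denominator in (1). The proof consists of one identity and one limit, and cites only the polynomial case of the Stone-Weierstrass Theorem. Its ingredients have precedents. The denseness of exponential sums is classical; see [1, 2], and see [8] for a recent use in a related univariate model. Softmax denominators have been made nearly constant in work on attention, by large constant scores in [4] and by evenly spread points on a sphere in [11]. We have not seen these ingredients combined to prove the theorem of [9].

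Section 2 recalls the Weierstrass Theorem. Section 3 gives the proof, followed by a second proof from first principles. Section 4 compares these with the earlier arguments.

## 2 Weierstrass Theorem

We use the following textbook statement; see [3, Section 2.4].

**Theorem 1.** *Let $\mathbb{K}\subset\mathbb{R}^p$ be compact, let $F\in\mathbb{C}(\mathbb{K})$, and let $\epsilon>0$. Then some real polynomial $P$ in $p$ variables satisfies $\sup_{\boldsymbol{u}\in\mathbb{K}}|F(\boldsymbol{u})-P(\boldsymbol{u})|<\epsilon$.*

## 3 Main Result

As in [9], constant experts suffice. Let $\mathbb{H}\subset\mathbb{M}$ be the subclass in which every $\boldsymbol{\delta}_i$ is zero. Its members are the functions

$$\eta(\boldsymbol{x})=\frac{\sum_{i=1}^{g}\gamma_i\exp(\alpha_i+\boldsymbol{x}^T\boldsymbol{\beta}_i)}{\sum_{i=1}^{g}\exp(\alpha_i+\boldsymbol{x}^T\boldsymbol{\beta}_i)}.\tag{2}$$

**Lemma 2.** *For $a_1,\dots,a_n\in\mathbb{R}$ and $\boldsymbol{b}_1,\dots,\boldsymbol{b}_n\in\mathbb{R}^p$, let*

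$$s(\boldsymbol{x})=\sum_{i=1}^{n}a_i\exp(\boldsymbol{x}^T\boldsymbol{b}_i)\qquad\text{and}\qquad q(\boldsymbol{x})=\sum_{i=1}^{n}\exp(\boldsymbol{x}^T\boldsymbol{b}_i).$$

*Then $s/(1+tq)\in\mathbb{H}$ for every $t>0$.*

*Proof.* In (2), take $g=n+1$, with $(\alpha_i,\boldsymbol{\beta}_i,\gamma_i)=(\log t,\boldsymbol{b}_i,a_i/t)$ for $i\le n$ and $(\alpha_g,\boldsymbol{\beta}_g,\gamma_g)=(0,\mathbf{0},0)$. □

**Theorem 3.** *For every $m\in\mathbb{C}(\mathbb{X})$ and $\epsilon>0$, some $\eta\in\mathbb{H}$ satisfies $\|m-\eta\|_\infty<\epsilon$.*

*Proof.* Apply Theorem 1 to $F(\boldsymbol{u})=m(\log u_1,\dots,\log u_p)$ on the compact set $\{(e^{x_1},\dots,e^{x_p}):\boldsymbol{x}\in\mathbb{X}\}$. This gives $\|m-s\|_\infty<\epsilon$, where $s(\boldsymbol{x})=P(e^{x_1},\dots,e^{x_p})$ is a sum of the form in Lemma 2, with one term for each monomial of $P$. Hence $\eta=s/(1+tq)$ belongs to $\mathbb{H}$, and since $q\ge0$,

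$$\|m-\eta\|_\infty\le\|m-s\|_\infty+t\,\|sq\|_\infty<\epsilon$$

for all sufficiently small $t>0$. □

The inclusion $\mathbb{H}\subset\mathbb{M}$ now gives the universal approximation theorem.

**Corollary 4.** *For every compact $\mathbb{X}\subset\mathbb{R}^p$, the uniform closure of $\mathbb{M}$ is $\mathbb{C}(\mathbb{X})$.*

Theorem 3 and Corollary 4 are Theorem 7 and Corollary 8 of [9], respectively.

For a reader who prefers not to assume Theorem 1, we add an independent argument. The approximant is that of [13], and (3) is the inequality familiar from the proof of Korovkin's theorem [7]. Together with $z\le e^z$, it replaces the separate estimates for near and distant experts by a single line.

*Second proof of Theorem 3.* Write $|\cdot|$ for the Euclidean norm. The sets of pairs $(\boldsymbol{x},\boldsymbol{c})\in\mathbb{X}^2$ that satisfy

$$|m(\boldsymbol{x})-m(\boldsymbol{c})|<\epsilon+K|\boldsymbol{x}-\boldsymbol{c}|^2\tag{3}$$

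are open in $\mathbb{X}^2$, increase with $K\in\mathbb{N}$, and cover $\mathbb{X}^2$. By compactness, we can fix one $K$ for which (3) holds on all of $\mathbb{X}^2$. By compactness again, there are $\boldsymbol{c}_1,\dots,\boldsymbol{c}_g\in\mathbb{X}$ such that, at each $\boldsymbol{x}\in\mathbb{X}$, at least one of the numbers $d_i=K|\boldsymbol{x}-\boldsymbol{c}_i|^2-\epsilon$ is negative. For $t>0$, set

$$\eta(\boldsymbol{x})=\frac{\sum_{i=1}^g m(\boldsymbol{c}_i)\,e^{-d_i/t}}{\sum_{i=1}^g e^{-d_i/t}}.$$

The factor $\exp(-K|\boldsymbol{x}|^2/t)$ cancels and leaves affine exponents, so $\eta\in\mathbb{H}$. The displayed denominator exceeds $1$, and $de^{-d/t}\le t$ for every real $d$. Thus (3) gives

$$|m(\boldsymbol{x})-\eta(\boldsymbol{x})|\le\frac{\sum_{i=1}^g(2\epsilon+d_i)\,e^{-d_i/t}}{\sum_{i=1}^g e^{-d_i/t}}\le2\epsilon+gt$$

for all $\boldsymbol{x}\in\mathbb{X}$. The choice $t=\epsilon/g$ yields $\|m-\eta\|_\infty\le3\epsilon$, which suffices because $\epsilon$ is arbitrary. □

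## 4 Conclusions

The universal approximation theorem for MoE models reduces to the observation that $s/(1+tq)$ is an MoE mean function and tends uniformly to $s$ as $t\to0$. Relative to [9], the parameter choice in Lemma 2 replaces all five lemmas, and only a special case of the theorem cited there is needed. Relative to [13], our main proof assumes Theorem 1, but uses no net, Gaussian gates, or tail estimate. The second proof shows that the argument of [13] can also be shortened without assuming Theorem 1.

The main proof also transfers rates from polynomials, since the number of experts does not depend on $t$. Suppose that $\mathbb{X}=[0,1]^p$ and that $m$ is $r$ times continuously differentiable, with $r\ge1$. Then so is $F$ on $[1,e]^p$. By Jackson's theorem [14, Section 5.3], there are polynomials of degree less than $k$ in each variable whose uniform distance from $F$ is $O(k^{-r})$. These have at most $k^p$ monomials, so Lemma 2 gives uniform error $O(g^{-r/p})$ with at most $g$ constant experts. This is the order obtained in [15]; see [12] for analogous rates for feedforward networks.

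The expert means $a_i/t$ in Lemma 2 can be very large, so the main proof should not be read as a method of fitting. When expert means within the range of the target are required, the construction in the second proof provides them. Neither proof addresses estimation from data.
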